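\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Tt}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
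\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Information metrics for restricted classes of statistics]{The classification of information metrics for restricted classes of statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an arbitrary class of statistics between finite sample spaces that contains the identity and constant maps and is closed under composition and pairing. Without any continuity assumption we prove that the metrics which are monotone under random statistics from the class are exactly the Godambe informations of linear spaces of vector-valued functions that are stable under the class. This yields a necessary and sufficient condition on the class for Chentsov's uniqueness theorem to hold. For Boolean circuits with constants and fan-out, one gate depending on two inputs forces the Fisher metric. Without such a gate, the monotone metrics are exactly the mixtures of the Fisher metric and the forms used in the low-degree likelihood ratio method. Under a continuity assumption based on L\^e's mixed topology we also treat random affine statistics on $\R^n$. At absolutely continuous laws with all moments finite, the monotone metrics are then exactly the mixtures of the Fisher metric and the informations of the method of moments.
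\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Fisher metric owes its place in information geometry to a uniqueness theorem: up to a factor, no other metric decreases under every processing of the data. An observer often has far fewer operations available. The data may be held at separate terminals, or be accessible only through linear measurements, or have to pass through a circuit of a prescribed kind. L\^e \cite{Le} asks which metrics deserve to be called information metrics. Here we ask this question for such an observer. Which metrics decrease under a \emph{given} class of statistics, and how large must the class be to single out the Fisher metric?

We assume only that the observer is able
\begin{itemize}
\item to apply one statistic after another and to ignore the data;
\item to evaluate two statistics on the same data;
\item to choose a statistic at random.
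\end{itemize}

\begin{definition}\label{def:class}
A \emph{class of statistics} $\Cc$ consists of a family of non-empty sets, called sample spaces, and a set $\Cc(X,Y)$ of maps $X\to Y$ for each two sample spaces, with the following properties.
\begin{enumerate}
\item Identity maps, constant maps and compositions of maps in $\Cc$ belong to $\Cc$.
\item For sample spaces $X,Y$ the set $X\times Y$ is identified with a sample space in such a way that both projections belong to $\Cc$, and $(\kappa,\kappa')\in\Cc(Z,X\times Y)$ whenever $\kappa\in\Cc(Z,X)$ and $\kappa'\in\Cc(Z,Y)$.
\end{enumerate}
A \emph{random statistic} is a finite convex combination $K=\sum_jt_j\kappa_{j*}$ of push-forward operators, with $\kappa_j\in\Cc(X,Y)$.
\end{definition}

Let $\Ss_0(X)$ be the space of finitely supported signed measures on $X$ of total mass zero. For finite $X$ it is the tangent space to the simplex $\Pp_+(X)$ of strictly positive probability measures, and the Fisher metric is $g^F_\mu(v)=\int(dv/d\mu)^2d\mu$. A quadratic form and its symmetric bilinear form are denoted by the same letter.

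\begin{definition}\label{def:info}
Let $\Cc$ be a class of statistics between finite sample spaces. An \emph{information metric for $\Cc$} assigns to each sample space $X$ and each $\mu\in\Pp_+(X)$ a non-negative quadratic form $g_\mu$ on $\Ss_0(X)$ such that
\begin{equation}\label{eq:mon}
g_{K\mu}(Kv)\le g_\mu(v)
\end{equation}
for every random statistic $K$ with $K\mu$ strictly positive.
\end{definition}

No regularity in $\mu$ is required. If $\Cc$ consists of all maps between finite sets, then the random statistics are all Markov maps, and Chentsov proved in 1972 that $g$ is a multiple of $g^F$ \cite{Chentsov}; see also \cite{Campbell}.

Later work carried this uniqueness to other settings. Ay, Jost, L\^e and Schwachh\"ofer \cite{AJLS} treated general sample spaces using invariance under sufficient statistics. L\^e \cite{Le} used monotonicity under all statistics and continuity in a mixed topology. Bauer, Bruveris and Michor \cite{BBM} used diffeomorphisms, and Dowty \cite{Dowty} worked within exponential families. Metrics invariant under particular embeddings of stochastic matrices were determined in \cite{Lebanon,MRA}, and Petz \cite{Petz} classified the metrics that are monotone under all quantum channels. Each of these results concerns a specific family of transformations. We know of no earlier classification in which the family is arbitrary.

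Our answer comes from the theory of estimating functions.

\begin{definition}\label{def:est}
An \emph{estimating system} for $\Cc$ consists of a real vector space $E$, a non-negative quadratic form $q$ on $E$, a linear form $\ell$ on $E$, and linear spaces $\Aa(X)$ of functions $X\to E$ such that $u\circ\kappa\in\Aa(X)$ for all $u\in\Aa(Y)$ and $\kappa\in\Cc(X,Y)$. If
\begin{equation}\label{eq:god}
g_\mu(v)=\sup_{u\in\Aa(X)}\Big\{2\int\ell(u)\,dv-\int q(u)\,d\mu\Big\}
\end{equation}
is finite for all $X$, $\mu\in\Pp_+(X)$ and $v\in\Ss_0(X)$, we call $g$ a \emph{Godambe metric}.
\end{definition}

For $E=\R$, $\ell(t)=t$ and $q(t)=t^2$, formula \eqref{eq:god} is the supremum of $(\int u\,dv)^2/\Var_\mu u$. This is the largest information, in the sense of Godambe \cite{Godambe}, of an estimating function from $\Aa(X)$. It is also Kagan's Fisher information contained in a linear space \cite{Kagan}. For all functions $u$ one obtains the duality between the Fisher metric and the variance, see \cite{Nagaoka}. Labouriau \cite{Labouriau} has recently studied Godambe informations as Riemannian metrics, obtained by giving up Chentsov's invariance. Our main theorem shows that monotonicity characterizes their vector-valued version.

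\begin{theorem}[The classification of information metrics]\label{thm:main}
Let $\Cc$ be a class of statistics between finite sample spaces.
\begin{enumerate}
\item The information metrics for $\Cc$ are exactly the Godambe metrics of estimating systems for $\Cc$.
\item An information metric satisfies $g\le c\,g^F$ on all sample spaces if and only if the system can be chosen with $E$ a Hilbert space, $q=\|\cdot\|^2$, $\ell=\langle e,\cdot\rangle$, $\|e\|^2\le c$, and $\Aa(X)$ closed. In this case
\[
g_\mu(v)=\Big\|P_\mu\Big(\frac{dv}{d\mu}\,e\Big)\Big\|^2_{L^2(\mu;E)},
\]
where $P_\mu$ is the orthogonal projection of $L^2(\mu;E)$ onto $\Aa(X)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:an}
Every information metric for a class of statistics between finite sample spaces is real analytic on each $\Pp_+(X)$.
\end{corollary}

Already for two separate terminals, infinite-dimensional spaces $E$ are needed, and some information metrics are not bounded by a multiple of $g^F$ (Example \ref{ex:two}).

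Theorem \ref{thm:main} turns questions about monotone metrics into linear algebra. In particular, it tells us exactly how much data processing Chentsov's theorem needs.

\begin{theorem}[The criterion for uniqueness]\label{thm:uni}
For a class $\Cc$ of statistics between finite sample spaces the following are equivalent.
\begin{enumerate}
\item Every information metric for $\Cc$ is a constant multiple of $g^F$.
\item For all sample spaces $X,Y$ and every non-constant $f:Y\to\R$, the functions $f\circ\kappa$, $\kappa\in\Cc(X,Y)$, span $\R^X$.
\end{enumerate}
\end{theorem}

For instance, affine maps over one finite field suffice (Example \ref{ex:field}). When uniqueness fails, the information metrics can often be listed. On $\{0,1\}^n$ or on $\R^n$ put
\begin{equation}\label{eq:gk}
g^{(k)}_\mu(v)=\sup_{\deg p\le k}\Big\{2\int p\,dv-\int p^2d\mu\Big\},
\end{equation}
where $p$ runs over real polynomials. This is the information of the method of moments up to order $k$ \cite{Kagan,Hansen}. Also, $1+g^{(k)}_\mu(\nu-\mu)$ is the squared norm of the degree-$k$ likelihood ratio of $\nu$ to $\mu$, which is used to predict the computational hardness of testing problems \cite{Hopkins,KWB,Kunisky}. Consider the mixtures
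\begin{equation}\label{eq:mix}
g=c_\infty g^F+\sum_{k=1}^\infty c_k\,g^{(k)},\qquad c_\infty,c_k\in[0,\infty),\quad\sum_kc_k<\infty .
\end{equation}

\begin{theorem}[Boolean statistics]\label{thm:bool}
Let $\Gg$ be a set of Boolean gates. Let $\Cc$ be the class of maps $\{0,1\}^n\to\{0,1\}^m$, $n,m\ge1$, computed by circuits with gates from $\Gg$, constants and unrestricted fan-out.
\begin{enumerate}
\item If some gate depends on at least two of its inputs, then every information metric for $\Cc$ is a multiple of $g^F$.
\item Otherwise the information metrics for $\Cc$ are exactly the mixtures \eqref{eq:mix}, and the coefficients are unique.
\end{enumerate}
\end{theorem}

To reach continuous sample spaces we use the mixed topology of \cite{Le}, recalled in Section \ref{sec:aff}. Let $\Pp^\infty(\R^n)$ be the set of Borel probability measures with all moments finite. A tangent vector at $\mu$ is a measure $v=s\mu$ with $s\in L^2(\mu)$ and $\int s\,d\mu=0$. We say that $g$ is \emph{moment continuous at $\mu$} if $g_{\mu_j}(v_j)\to g_\mu(v)$ whenever $(\mu_j,v_j)\to(\mu,v)$ in the mixed topology and each moment of $\mu_j$ converges to that of $\mu$.

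\begin{theorem}[Affine statistics]\label{thm:aff}
Let $g$ assign to each $\mu\in\Pp^\infty(\R^n)$, $n\ge1$, a non-negative quadratic form on tangent vectors. Assume that \eqref{eq:mon} holds for all random affine statistics $\R^n\to\R^m$.
\begin{enumerate}
\item If $g$ is moment continuous at the absolutely continuous measures, then at these measures it equals a unique mixture \eqref{eq:mix}. Conversely, every such mixture is monotone under random affine statistics and moment continuous at these measures.
\item If $g$ is continuous in the mixed topology, then $g$ is a multiple of $g^F$.
\end{enumerate}
\end{theorem}

Part (2) is a counterpart of L\^e's theorem \cite[Theorem 1.4]{Le}, with random affine maps in place of all measurable maps. Part (1) describes what appears when her continuity condition is relaxed.

In Section \ref{sec:conv} we show that information metrics are additive and convex. Section \ref{sec:mon} contains the easy half of Theorem \ref{thm:main} and a dual form of \eqref{eq:god}. In Section \ref{sec:rep} we construct an estimating system from an information metric. Theorems \ref{thm:uni} and \ref{thm:bool} are proved in Section \ref{sec:uni}, where we also treat sequential and multiterminal statistics. Theorem \ref{thm:aff} is proved in Section \ref{sec:aff}. The appendix shows that neither randomization nor pairing can be dropped.

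The main idea is to differentiate the metric at a product of many models, in directions which correlate two of the factors. These derivatives form a positive kernel, whose Hilbert space carries the estimating functions. This is modelled on the Hilbert space proof of L\"owner's theorem on operator monotone functions \cite{Koranyi}. Large independent samples were used to characterize the Fisher metric by Matsumoto \cite{Matsumoto} and Dowty \cite{Dowty}, who take the behaviour under such samples as an axiom. The passage from finitely supported to general measures follows \cite{Le}, which in turn follows a suggestion of Amari and Nagaoka \cite{AN}.

\section{Random statistics, products and convexity}\label{sec:conv}

In Sections \ref{sec:conv}--\ref{sec:rep} all sample spaces are finite. In this section $g$ is an information metric for $\Cc$.

\begin{lemma}\label{lem:dom}
Let $K=\sum_jt_j\kappa_{j*}$ with $t_j\ge0$ and $\kappa_j\in\Cc(X,Y)$. If $\mu\in\Pp_+(X)$, $\nu\in\Pp_+(Y)$ and $K\mu\le\nu$, then $g_\nu(Kv)\le g_\mu(v)$. In particular, $\mu\mapsto g_\mu$ is continuous.
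\end{lemma}

\begin{proof}
For each $y\in Y$ add to $K$ the constant map $y$ with weight $(\nu-K\mu)(y)$. We get a random statistic which sends $\mu$ to $\nu$ and agrees with $K$ on $\Ss_0(X)$. This proves the inequality. For $K=t\,\mathrm{id}$ it says that $t\mu\le\nu$ implies $t^2g_\nu\le g_\mu$. Exchanging $\mu$ and $\nu$ and taking $t$ close to $1$ gives continuity.
\end{proof}

Let $Z=X_1\times\dots\times X_n$ and $\pi=\mu_1\otimes\dots\otimes\mu_n$, where $\mu_i\in\Pp_+(X_i)$. Write $\pr_iw$ for the $i$-th marginal of a measure $w$. An \emph{insertion} of $X_i$ is a map $x\mapsto(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n)$ with fixed $z_j$. It belongs to $\Cc$. Averaging the insertions with the weights $\prod_{j\ne i}\mu_j(z_j)$ gives the random statistic
\[
\iota_iv=\mu_1\otimes\dots\otimes\mu_{i-1}\otimes v\otimes\mu_{i+1}\otimes\dots\otimes\mu_n .
\]

\begin{lemma}\label{lem:prod}
For $v\in\Ss_0(X_i)$ and $w\in\Ss_0(Z)$ we have
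\begin{equation}\label{eq:adj}
g_\pi(\iota_iv,w)=g_{\mu_i}(v,\pr_iw).
\end{equation}
Consequently $g_\pi(w)\ge\sum_ig_{\mu_i}(\pr_iw)$, with equality if $w=\sum_i\iota_iv_i$ for some $v_i\in\Ss_0(X_i)$.
\end{lemma}

\begin{proof}
If $\pr_iw=0$, monotonicity under $\iota_i$ and $\pr_i$ gives
\[
g_\pi(\iota_iv)\le g_{\mu_i}(v)\le g_\pi(\iota_iv+tw)\qquad(t\in\R).
\]
Hence $\iota_i$ is isometric and $g_\pi(\iota_iv,w)=0$. For general $w$ apply this to $w-\iota_i\pr_iw$ to get \eqref{eq:adj}. Since $\pr_i\iota_j=0$ on $\Ss_0(X_j)$ for $i\ne j$, the vectors $\iota_i\pr_iw$ and the remainder $w-\sum_i\iota_i\pr_iw$ are mutually orthogonal. The last assertion follows.
\end{proof}

The usual proof of convexity attaches a label to each component of a mixture and processes the data according to the label. Such maps need not belong to $\Cc$. We use large samples instead.

\begin{proposition}\label{prop:conv}
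The function $(\mu,v)\mapsto g_\mu(v)$ is convex on $\Pp_+(X)\times\Ss_0(X)$.
\end{proposition}

\begin{proof}
Let $(\mu,v)=t_1(\mu_1,v_1)+t_2(\mu_2,v_2)$ be a convex combination. Fix $\delta>0$ and put $n_j=\lceil(t_j+\delta)n\rceil$. On $X^{n_1+n_2}$ take $\pi=\mu_1^{\otimes n_1}\otimes\mu_2^{\otimes n_2}$. Say that the first $n_1$ coordinates have type $1$ and the others have type $2$. Let $w=\sum_i\iota_iv_{j(i)}$, where $j(i)$ is the type of $i$. By Lemma \ref{lem:prod},
\[
g_\pi(w)=n_1g_{\mu_1}(v_1)+n_2g_{\mu_2}(v_2).
\]

Call a word $\omega\in\{1,2\}^n$ good if each letter $j$ occurs at most $n_j$ times. For a good word let $\kappa_\omega:X^{n_1+n_2}\to X^n$ select $n$ distinct coordinates, of types $\omega_1,\dots,\omega_n$. Put
\[
K=\sum_{\omega\ \mathrm{good}}t_{\omega_1}\cdots t_{\omega_n}\,\kappa_{\omega*}.
\]
Then $K\pi\le\mu^{\otimes n}$. Regard the letters of $\omega$ as independent with law $(t_1,t_2)$. Each marginal of $Kw$ equals
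\[
v^{(n)}=\sum_{j=1,2}\mathbb P(\omega\text{ is good},\ \omega_1=j)\,v_j,
\]
and $v^{(n)}\to v$ by the law of large numbers. Lemmas \ref{lem:prod} and \ref{lem:dom} give
\[
n\,g_\mu(v^{(n)})\le g_{\mu^{\otimes n}}(Kw)\le n_1g_{\mu_1}(v_1)+n_2g_{\mu_2}(v_2).
\]
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

Call $\mu\in\Pp_+(X)$ \emph{regular} if the form-valued function $\mu'\mapsto g_{\mu'}$ is differentiable at $\mu$. A convex function is differentiable almost everywhere, and a quadratic form on $\Ss_0(X)$ depends linearly on its values at finitely many fixed vectors. So the regular measures are dense.

\section{The monotonicity of Godambe metrics}\label{sec:mon}

\begin{proposition}\label{prop:god}
Every Godambe metric is a real analytic information metric.
\end{proposition}

\begin{proof}
The supremum \eqref{eq:god} is the squared norm of the functional $u\mapsto\int\ell(u)\,dv$ with respect to the Hilbert seminorm $(\int q(u)\,d\mu)^{1/2}$ on $\Aa(X)$. For positive $\mu$ this seminorm is equivalent to $(\sum_xq(u(x)))^{1/2}$. On the Hilbert space defined by the latter, the forms $q(u(x))$ are given by operators $A_x\ge0$ with $\sum_xA_x=1$. The functional is given by a vector $\xi_v$ which is linear in $v$. Thus
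\[
g_\mu(v)=\Big\langle\xi_v,\Big(\sum_x\mu(x)A_x\Big)^{-1}\xi_v\Big\rangle,
\]
which is quadratic in $v$ and analytic in $\mu$. If $K=\sum_jt_j\kappa_{j*}$ is a random statistic and $u\in\Aa(Y)$, then
\[
2\int\ell(u)\,dKv-\int q(u)\,dK\mu=\sum_jt_j\Big\{2\int\ell(u\circ\kappa_j)\,dv-\int q(u\circ\kappa_j)\,d\mu\Big\}.
\]
The right side is at most $g_\mu(v)$, which proves \eqref{eq:mon}.
\end{proof}

\begin{remark}\label{rem:center}
Since constant maps are statistics, $u\in\Aa(X)$ implies $u-\int u\,d\mu\in\Aa(X)$. Among all functions $u+\xi$, $\xi\in E$, this centred one maximizes the expression in \eqref{eq:god}. So we may restrict the supremum to centred functions. We may also add all constants to $\Aa(X)$ without changing $g$.
\end{remark}

We shall need a dual form of \eqref{eq:god}. On the algebraic dual $E^*$ put
\[
q^*(\lambda)=\sup_{\xi\in E}\{2\lambda(\xi)-q(\xi)\}\in[0,\infty].
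\]
The set $\{q^*<\infty\}$ is a Hilbert space with squared norm $q^*$, on which evaluation at each $\xi\in E$ is continuous. We view $m\in\Ss_0(X)\otimes E^*$ as an $E^*$-valued measure. For a finitely supported probability measure $\mu$ we set
\[
\|m\|_\mu^2=\sum_{x\in\supp\mu}\frac{q^*(m(x))}{\mu(x)}
\]
if $m$ vanishes outside $\supp\mu$, and $\|m\|_\mu^2=\infty$ otherwise. A family of subspaces $\Nn(X)\subset\Ss_0(X)\otimes E^*$ is called \emph{stable} if $\kappa_*\Nn(X)\subset\Nn(Y)$ for all $\kappa\in\Cc(X,Y)$. For such a family put
\begin{equation}\label{eq:dual}
\gamma_\mu(v)=\inf\{\|m\|_\mu^2:\ m\in v\otimes\ell+\Nn(X)\},\qquad v\in\Ss_0(\supp\mu).
\end{equation}
These definitions make sense for infinite sample spaces as well.

\begin{lemma}\label{lem:dual}
For every Godambe metric $g$ there is a stable family $\Nn$ with $g_\mu=\gamma_\mu$ for all $\mu\in\Pp_+(X)$. For these $\mu$ the infimum in \eqref{eq:dual} is attained.
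\end{lemma}

\begin{proof}
A linear functional on $E^X$ is an $E^*$-valued measure $m$, and its squared norm with respect to $\int q(u)\,d\mu$ is $\|m\|^2_\mu$. Add the constants to $\Aa(X)$ and let $\Nn(X)$ be the annihilator of $\Aa(X)$. Its elements have mass zero, and the family is stable. The elements of $v\otimes\ell+\Nn(X)$ are exactly the linear extensions of $u\mapsto\int\ell(u)\,dv$ from $\Aa(X)$ to $E^X$. Now apply the Hahn--Banach theorem.
\end{proof}

\section{Supporting forms and the classification of information metrics}\label{sec:rep}

Throughout this section $g$ is an information metric for $\Cc$.

\subsection{Supporting forms}
Product measures need not be regular. The following forms replace the derivative of $g$ at them.

\begin{lemma}\label{lem:supp}
For each sample space $Z$ and each $\pi\in\Pp_+(Z)$ there are non-negative quadratic forms $Q_z$, $z\in Z$, on $\Ss_0(Z)$ such that $\sum_z\pi(z)Q_z=g_\pi$ and
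\begin{equation}\label{eq:supp}
2g_\pi(w,\kappa_*v)\le g_{\mu}(v)+\sum_x\mu(x)Q_{\kappa(x)}(w)
\end{equation}
for all $\kappa\in\Cc(X,Z)$, $\mu\in\Pp_+(X)$, $v\in\Ss_0(X)$ and $w\in\Ss_0(Z)$.
\end{lemma}

\begin{proof}
Extend $g$ to strictly positive measures of any mass by $g_{c\rho}=g_\rho/c$. Then $(\rho,w)\mapsto g_\rho(w)$ is positively homogeneous of degree one, and it is convex by Proposition \ref{prop:conv}. Such a function dominates its differential at any point of differentiability, and agrees with it at that point. Suppose first that $\pi$ is regular and put $Q_z=-\partial g_\pi/\partial\pi(z)$. We get
\begin{equation}\label{eq:sub}
g_\rho(w')\ge2g_\pi(w,w')-\sum_z\rho(z)Q_z(w),\qquad\sum_z\pi(z)Q_z=g_\pi,
\end{equation}
for all $\rho\in\Pp_+(Z)$ and $w,w'\in\Ss_0(Z)$. Taking $w'=0$ and $\rho\to\delta_z$ shows that $Q_z\ge0$. Hence also $Q_z\le g_\pi/\pi(z)$.

For general $\pi$ choose regular measures converging to it. Their forms $Q_z$ are bounded, so a subsequence converges. By the continuity of $g$ the limits satisfy \eqref{eq:sub}.

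Finally let $0<t<1$ and take $\rho=t\kappa_*\mu+(1-t)\pi$ and $w'=t\kappa_*v$ in \eqref{eq:sub}. By Lemma \ref{lem:dom}, $g_\rho(w')\le g_\mu(v)$. Letting $t\to1$ gives \eqref{eq:supp}.
\end{proof}

On a product of regular models the inequality \eqref{eq:supp} has many cases of equality, and each of them yields a linear identity.

\begin{lemma}\label{lem:key}
Let $\mu_i\in\Pp_+(X_i)$ be regular and $v_i\in\Ss_0(X_i)$, $1\le i\le n$. Put $Z=\prod_iX_i$, $\pi=\bigotimes_i\mu_i$ and $w_i=\iota_iv_i$. Let $Q_z$ be as in Lemma \ref{lem:supp}.
\begin{enumerate}
\item $Q_z(w_i)$ depends only on $z_i$, and $Q_z(w_i)\le g_{\mu_i}(v_i)/\mu_i(z_i)$.
\item If $\sigma=(\sigma_1,\dots,\sigma_n)\in\Cc(X_i,Z)$ and $\sigma_i=\mathrm{id}$, then for every $j$
\[
\sum_x\mu_i(x)\,Q_{\sigma(x)}(w_i,w_j)=g_{\mu_j}(v_j,\sigma_{j*}v_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\sigma$ be an insertion of $X_i$. By \eqref{eq:adj} we have $g_\pi(w_i,\sigma_*v_i)=g_{\mu_i}(v_i)$. So \eqref{eq:supp} gives
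\begin{equation}\label{eq:tan}
g_\mu(v_i)\ge2g_{\mu_i}(v_i)-\sum_x\mu(x)Q_{\sigma(x)}(w_i)\qquad(\mu\in\Pp_+(X_i)).
\end{equation}
Put $\mu=\mu_i$ and average over the insertions with the positive weights defining $\iota_i$. Since $\sum_z\pi(z)Q_z(w_i)=g_\pi(w_i)=g_{\mu_i}(v_i)$, the averaged inequality is an equality. Hence \eqref{eq:tan} is an equality at $\mu=\mu_i$ for every insertion.

As $\mu_i$ is regular, the right side of \eqref{eq:tan} is the unique affine function supporting $\mu\mapsto g_\mu(v_i)$ at $\mu_i$. Its value at a vertex $\delta_x$ is therefore independent of the insertion. Thus $Q_z(w_i)=\beta(z_i)$ for a function $\beta\ge0$ with $\int\beta\,d\mu_i=g_{\mu_i}(v_i)$. This proves (1).

(2) By \eqref{eq:supp} the function
\[
w\mapsto g_{\mu_i}(v_i)+\sum_x\mu_i(x)Q_{\sigma(x)}(w)-2g_\pi(w,\sigma_*v_i)
\]
is non-negative. At $w=w_i$ the middle term is $\int\beta\,d\mu_i=g_{\mu_i}(v_i)$, so by \eqref{eq:adj} the function vanishes there. Hence its derivative at $w_i$ in the direction $w_j$ is zero. By \eqref{eq:adj} this is the required identity.
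\end{proof}

\subsection{A positive kernel}
Let $\Tt$ be the set of all triples $a=(X_a,\mu_a,v_a)$ with $\mu_a\in\Pp_+(X_a)$ regular and $v_a\in\Ss_0(X_a)$.

\begin{proposition}\label{prop:ker}
There are a real Hilbert space $H$ and functions $h_a:X_a\to H$, $a\in\Tt$, such that
\begin{equation}\label{eq:ker}
\int\langle h_a,h_b\circ\kappa\rangle\,d\mu_a=g_{\mu_b}(v_b,\kappa_*v_a)
\end{equation}
for all $a,b\in\Tt$ and $\kappa\in\Cc(X_a,X_b)$.
\end{proposition}

\begin{proof}
Every symmetric positive semidefinite kernel is the Gram kernel of a family of vectors in a Hilbert space. So we look for such a kernel $k_{ab}(x,y)$ on the disjoint union of the sets $X_a$, with
\begin{equation}\label{eq:k}
\sum_x\mu_a(x)\,k_{ab}(x,\kappa(x))=g_{\mu_b}(v_b,\kappa_*v_a),\qquad|k_{ab}|\le C_aC_b,
\end{equation}
where $C_a=g_{\mu_a}(v_a)^{1/2}/\min_x\mu_a(x)$. These requirements define closed subsets of a product of compact intervals, and each involves finitely many triples. By Tychonoff's theorem it suffices to meet them for a finite set $\Tt_0\subset\Tt$.

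Apply Lemma \ref{lem:key} to a list containing $N$ copies of each $a\in\Tt_0$. Let $J_a$ be the set of indices of the copies of $a$. For $x\in X_a$, $y\in X_b$ and $z\in Z$ put
\begin{gather*}
W_{a,x}(z)=\frac1N\sum_{i\in J_a}\frac{\mathbf 1\{z_i=x\}}{\mu_a(x)}\,w_i,\\
k^N_{ab}(x,y)=\sum_z\pi(z)\,Q_z\big(W_{a,x}(z),W_{b,y}(z)\big).
\end{gather*}
The kernel $k^N$ is symmetric and positive semidefinite because each $Q_z$ is. It is the average over $(i,j)\in J_a\times J_b$ of the terms
\[
t_{ij}(x,y)=\frac1{\mu_a(x)\mu_b(y)}\sum_{z:\ z_i=x,\ z_j=y}\pi(z)\,Q_z(w_i,w_j).
\]
Lemma \ref{lem:key}(1) and the Cauchy--Schwarz inequality give $|t_{ij}|\le C_aC_b$, also when $i=j$.

If $i\ne j$, then $t_{ij}(x,y)$ is the mean of $Q_z(w_i,w_j)$ over the other coordinates, with $z_i=x$ and $z_j=y$. Fix these other coordinates. The map $\sigma$ which puts $x$ in place $i$ and $\kappa(x)$ in place $j$ belongs to $\Cc$ by Definition \ref{def:class}(2). Applying Lemma \ref{lem:key}(2) to it and averaging, we get
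\[
\sum_x\mu_a(x)\,t_{ij}(x,\kappa(x))=g_{\mu_b}(v_b,\kappa_*v_a).
\]
The terms with $i=j$ make up a fraction at most $1/N$ of the average. Hence any limit point of $k^N$ as $N\to\infty$ satisfies \eqref{eq:k} for all $a,b\in\Tt_0$, including $a=b$.
\end{proof}

\subsection{The estimating system}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) By Proposition \ref{prop:god} it remains to represent a given information metric $g$. Let $H$ and $h_a$ be as in Proposition \ref{prop:ker}. Choose $\phi_a:X_a\to\R$ with $\int\phi_a\,dv=g_{\mu_a}(v_a,v)$ for all $v\in\Ss_0(X_a)$. Put
\[
E=\R\oplus H,\qquad\ell(t,h)=t,\qquad q(t,h)=\|h\|^2,\qquad u_a=(\phi_a,h_a).
\]
Let $\Aa(X)$ be the span of the functions $u_b\circ\kappa$ with $b\in\Tt$ and $\kappa\in\Cc(X,X_b)$. This is an estimating system. Denote the supremum \eqref{eq:god} for this system by $g'$.

By \eqref{eq:ker} and linearity,
\[
\int q(u_a,u)\,d\mu_a=\int\ell(u)\,dv_a\qquad(u\in\Aa(X_a)).
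\]
In particular $\int q(u_a)\,d\mu_a=g_{\mu_a}(v_a)$, and therefore
\[
2\int\ell(u)\,dv_a-\int q(u)\,d\mu_a=g_{\mu_a}(v_a)-\int q(u-u_a)\,d\mu_a .
\]
The maximum is attained at $u=u_a$. So $g'_\mu=g_\mu$ for all regular $\mu$. By \eqref{eq:god}, $t\mu\le\nu$ with $t>0$ implies $tg'_\nu\le g'_\mu$. Hence $g'$ is finite and continuous on $\Pp_+(X)$. Since $g$ is continuous and regular measures are dense, $g'=g$.

(2) For a system of the stated kind, \eqref{eq:god} is the displayed projection formula, and $g\le\|e\|^2g^F$. Conversely, let $g\le cg^F$ and take any system representing $g$. Let $E_0$ be the set of all differences $u(x)-u(x')$ with $u\in\Aa(X)$, $x,x'\in X$ and $X$ arbitrary. It is a subspace, since $(x,y)\mapsto u(x)+u'(y)$ lies in $\Aa(X\times Y)$ for $u\in\Aa(X)$ and $u'\in\Aa(Y)$.

Let $u\in\Aa(X)$ and $\tilde u=u-\int u\,d\mu$. For $v=\ell(\tilde u)\mu$ we have
\[
\Big(\int\ell(\tilde u)^2d\mu\Big)^2\le g_\mu(v)\int q(\tilde u)\,d\mu\le c\int\ell(\tilde u)^2d\mu\int q(\tilde u)\,d\mu .
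\]
So $\int\ell(\tilde u)^2d\mu\le c\int q(\tilde u)\,d\mu$. Letting $\mu\to(\delta_x+\delta_{x'})/2$ shows that $\ell^2\le cq$ on $E_0$.

Centred functions take values in $E_0$. By Remark \ref{rem:center} we may therefore replace $E$ by $E_0$ and $\Aa(X)$ by $\Aa(X)\cap E_0^X$. Now pass to the Hilbert completion of $E_0/\{q=0\}$ and to the closures of the images of the spaces $\Aa(X)$. This does not change $g$, and $\ell$ is represented by a vector $e$ with $\|e\|^2\le c$.
\end{proof}

Corollary \ref{cor:an} follows from Theorem \ref{thm:main} and Proposition \ref{prop:god}.

\section{The uniqueness of the Fisher metric and its failure}\label{sec:uni}

Monotonicity refers to convex combinations of statistics. The spaces $\Aa(X)$ and $\Nn(X)$ are preserved by arbitrary \emph{linear} combinations. All our applications rest on this gain.

\subsection{Filtrations}
In Definition \ref{def:fil} and Lemma \ref{lem:fil} the sample spaces may be infinite.

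\begin{definition}\label{def:fil}
A \emph{full filtration} for $\Cc$ consists of linear spaces of real functions $\R=\Ff_0(X)\subset\Ff_1(X)\subset\cdots$, with each $\Ff_k$ stable under composition with statistics, such that the following holds for every finite $S\subset X$.
\begin{enumerate}
\item Every function on $S$ is the restriction of an element of some $\Ff_k(X)$.
\item Let $k\ge1$, $p\in\Ff_k(X)$, and let $w\in\Ss_0(Y)$ annihilate $\Ff_{k-1}(Y)$. Then the operator $v\mapsto(\int p\,dv)\,w$ agrees on $\Ss_0(S)$ with a linear combination of operators $\kappa_*$, $\kappa\in\Cc(X,Y)$.
\end{enumerate}
Given a full filtration, we define $g^{(k)}$ by \eqref{eq:gk} with $p$ running over $\Ff_k(X)$.
\end{definition}

\begin{lemma}\label{lem:fil}
Let $\Cc$ have a full filtration and let $\gamma$ be defined by \eqref{eq:dual} for a stable family $\Nn$. Assume that $\gamma_\mu(v)<\infty$ for some pair with $g^{(1)}_\mu(v)>0$. Then $\gamma$ is given by one mixture \eqref{eq:mix} at all finitely supported probability measures.
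\end{lemma}

\begin{proof}
Let $L_k\subset E^*$ be the span of all $\int p\,dm$ with $p\in\Ff_k(X)$, $m\in\Nn(X)$ and $X$ arbitrary. Put $a_k=\inf_{\lambda\in L_k}q^*(\ell+\lambda)$. The spaces $L_k$ increase, so the numbers $a_k\in[0,\infty]$ decrease. Stability and Definition \ref{def:fil}(2) give
\begin{equation}\label{eq:L}
w\otimes L_k\subset\Nn(Y)\quad\text{if }w\in\Ss_0(Y)\text{ annihilates }\Ff_{k-1}(Y).
\end{equation}

Let $\mu$ be finitely supported on $X$. By Definition \ref{def:fil}(1), $L^2(\mu)$ has an orthonormal basis $1,p_1,\dots,p_r$ with $p_i\in\Ff_{k_i}(X)$ and $p_i\perp\Ff_{k_i-1}(X)$. Each $m\in\Ss_0(\supp\mu)\otimes E^*$ can be written as
\[
m=\sum_i(p_i\mu)\otimes\lambda_i,\qquad\lambda_i=\int p_i\,dm .
\]
We have $\|m\|_\mu^2=\sum_iq^*(\lambda_i)$. Indeed, the $m(x)$ and the $\lambda_i$ span the same subspace, so the two sides are finite together, and then Parseval's identity applies. By \eqref{eq:L} and the definition of $L_k$, we have $m\in\Nn(X)$ if and only if $\lambda_i\in L_{k_i}$ for all $i$. The minimization in \eqref{eq:dual} therefore separates, and with the convention $\infty\cdot0=0$,
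\[
\gamma_\mu(v)=\sum_ia_{k_i}\Big(\int p_i\,dv\Big)^2=\sum_{k\ge1}a_k\big(g^{(k)}_\mu(v)-g^{(k-1)}_\mu(v)\big).
\]
The assumption gives $a_1<\infty$. Put $c_k=a_k-a_{k+1}$ and $c_\infty=\lim a_k$.
\end{proof}

Combining this with Theorem \ref{thm:main}, Lemma \ref{lem:dual} and Proposition \ref{prop:god}, we obtain the following.

\begin{corollary}\label{cor:fil}
Let $\Cc$ be a class of statistics between finite sample spaces with a full filtration in which some $\Ff_1(X)$ contains a non-constant function. Then the information metrics for $\Cc$ are exactly the mixtures \eqref{eq:mix}.
\end{corollary}

\begin{example}[Sequential statistics]
Fix $m$ and take as sample spaces the products $X_1\times\dots\times X_m$ of finite sets. Admit the maps whose $j$-th component depends only on $x_1,\dots,x_j$, and form products of sample spaces factor by factor. Let $\Ff_k$ consist of the functions of the first $\min(k,m)$ coordinates.

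It suffices to check Definition \ref{def:fil}(2) for an indicator $p=\mathbf 1_B\in\Ff_k$ and for $w=\delta_y-\delta_{y'}$, where $y$ and $y'$ agree in the first $k-1$ places. Then $p(x)w=\delta_{\kappa(x)}-\delta_{y'}$, where the admissible map $\kappa$ equals $y$ on $B$ and $y'$ elsewhere. So the information metrics are exactly the non-negative combinations of the Fisher metrics of the first $k$ observations, $1\le k\le m$.
\end{example}

\subsection{The criterion for uniqueness}

\begin{proof}[Proof of Theorem \ref{thm:uni}]
We may assume that some sample space has at least two points. Suppose that (2) fails for $f:Y\to\R$ and $X$. For each $Z$ let $\Aa(Z)$ be the span of the functions $f\circ\kappa$, $\kappa\in\Cc(Z,Y)$. These spaces contain the constants and define a scalar Godambe metric. It is non-zero on $Y$, and it vanishes on a non-zero $v\in\Ss_0(X)$ which annihilates $\Aa(X)$. So (1) fails.

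Now assume (2). Let $\Rr(X,Y)$ be the span of the operators $\kappa_*:\Ss_0(X)\to\Ss_0(Y)$. We show that it contains all linear maps. Then $\Ff_k(X)=\R^X$, $k\ge1$, is a full filtration, and Corollary \ref{cor:fil} gives (1). Following the proof of Jacobson's density theorem \cite{Jacobson}, we prove by induction on $r$ that
\[
\Rr(X,Y)\to\Ss_0(Y)^r,\qquad B\mapsto(Bv_1,\dots,Bv_r),
\]
is onto for all $X,Y$ and all linearly independent $v_1,\dots,v_r\in\Ss_0(X)$.

If this failed for $r=1$, a non-constant $f$ on $Y$ would satisfy $\int f\circ\kappa\,dv_1=0$ for all $\kappa$, contrary to (2).

Let $r>1$. It is enough to find $Y'$ and $B\in\Rr(X,Y')$ which kills $v_1,\dots,v_{r-1}$ but not $v_r$. Indeed, by the case $r=1$ we can then change the image of $v_r$ at will without changing the others. Suppose there is no such $B$. By the induction hypothesis there are, for each $Y$, endomorphisms $D_i^Y$ of $\Ss_0(Y)$ with
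\begin{equation}\label{eq:D}
Bv_r=\sum_{i<r}D_i^YBv_i\qquad(B\in\Rr(X,Y)).
\end{equation}
The vectors $Bv_i$, $i<r$, can be prescribed freely. Comparing \eqref{eq:D} for $B$ and $B'B$ therefore gives $B'D_i^Y=D_i^{Y'}B'$ for all $B'\in\Rr(Y,Y')$. For $v,w\in\Ss_0(X)$ the maps $v\mapsto v\otimes w$ and $w\mapsto v\otimes w$ are linear combinations of insertions. Hence
\[
(D_i^Xv)\otimes w=D_i^{X\times X}(v\otimes w)=v\otimes(D_i^Xw)
\]
for all $v,w$, and so $D_i^X$ is a scalar. Now \eqref{eq:D} with $B=\mathrm{id}$ contradicts linear independence.
\end{proof}

If the criterion fails, adding $g^F$ to the metric constructed in the proof gives a positive definite information metric which is not a multiple of $g^F$.

\begin{example}[Linear codes]\label{ex:field}
Let $\Cc$ consist of the affine maps between the spaces $\mathbb F^n$, where $\mathbb F$ is a fixed finite field. Fix a non-trivial additive character $\chi$ of $\mathbb F$. The complex span of the translates of a non-constant function contains $\chi\circ\lambda$ for some non-zero linear form $\lambda$. Composing with linear maps gives all characters of every $\mathbb F^n$. So Theorem \ref{thm:uni}(2) holds, and the Fisher metric is unique up to a factor.
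\end{example}

\begin{proof}[Proof of Theorem \ref{thm:bool}]
(1) A real affine function on a cube which depends on two variables takes at least three values. So the multilinear polynomial of the given gate has degree at least two, and one of its mixed second differences is non-zero at a vertex. Fixing the other inputs, we obtain an admissible function $b_0+b_1s+b_2t+b_3st$ with $b_3\ne0$. Hence the span of $\Cc(X,\{0,1\})$ is closed under products. It contains the constants and the coordinates, so it is $\R^X$.

A non-constant $f$ on a cube takes different values $f_0,f_1$ at the ends of some edge. Mapping $X$ into this edge gives $f_0+(f_1-f_0)\kappa$ for every $\kappa\in\Cc(X,\{0,1\})$. Since constant maps give the constant functions, Theorem \ref{thm:uni}(2) holds.

(2) Here every component of a statistic has degree at most one. So the spaces $\Ff_k$ of polynomials of degree at most $k$ are stable. We check Definition \ref{def:fil}(2). A function on a cube has degree less than $k$ exactly when all its differences in $k$ distinct variables vanish. So the annihilator of $\Ff_{k-1}(Y)$ is spanned by the measures
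\[
w=(\delta_1-\delta_0)^{\otimes k}\otimes\delta_y
\]
and their images under permutations of the coordinates. The space $\Ff_k(X)$ is spanned by products $p=\tau_1\cdots\tau_k$, where each $\tau_j$ is a coordinate or the constant $1$. For such $p$ and $w$,
\[
p(x)\,w=(\delta_{\tau_1(x)}-\delta_0)\otimes\dots\otimes(\delta_{\tau_k(x)}-\delta_0)\otimes\delta_y .
\]
Expanding gives a sum of terms $\pm\delta_{\kappa(x)}$, in which each $\kappa$ only copies inputs and inserts constants. Thus the filtration is full, and Corollary \ref{cor:fil} applies. The coefficients are unique because
\begin{equation}\label{eq:coef}
g_\mu(p\mu)=c_\infty+\sum_{j\ge k}c_j
\end{equation}
for every unit vector $p\in\Ff_k$ orthogonal to $\Ff_{k-1}$ in $L^2(\mu)$, and such vectors exist for each $k\ge1$.
\end{proof}

\subsection{Separate terminals}
Fix $m$. In multiterminal inference \cite{HA} a sample space is a product $X=X_1\times\dots\times X_m$ of finite sets, and a statistic has the form $\kappa_1\times\dots\times\kappa_m$. With products formed factor by factor, this is a class of statistics. Its random statistics are the local operations with shared randomness. For $J\subset\{1,\dots,m\}$ write $x_J=(x_j)_{j\in J}$.

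\begin{proposition}\label{prop:multi}
The information metrics for this class are exactly the Godambe metrics with
\[
\Aa(X)=\Big\{x\mapsto\sum_Ju_J(x_J):\ u_J\text{ takes values in }E_J\Big\},
\]
where the subspaces $E_J\subset E$ do not depend on $X$, and $E_\emptyset=E$.
\end{proposition}

\begin{proof}
Such spaces form an estimating system. Conversely, take any estimating system containing the constants. For $u\in\Aa(Y)$ and $y,y'\in Y$ let $\Delta_Ju(y,y')$ be the integral of $u$ against
\[
\bigotimes_{j\in J}(\delta_{y_j}-\delta_{y'_j})\otimes\bigotimes_{j\notin J}\delta_{y'_j}.
\]
Let $E_J$ be the span of all these vectors. For fixed $y'$ we have $u(y)=\sum_J\Delta_Ju(y,y')$, which has the required form.

For the other inclusion fix $x^0\in X$. Let $\kappa_j(x_j)=y_j$ if $x_j=x_j^0$, and $\kappa_j(x_j)=y_j'$ otherwise. The function
\[
x\mapsto\Delta_Ju(\kappa(x),y')=\mathbf 1\{x_J=x^0_J\}\,\Delta_Ju(y,y')
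\]
is a signed sum of compositions of $u$ with statistics, so it belongs to $\Aa(X)$. These functions span all $E_J$-valued functions of $x_J$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{example}\label{ex:two}
Let $m=2$ and $E=\R^2$. Let $E_{\{1\}}$ and $E_{\{2\}}$ be the two axes and $E_{\{1,2\}}=0$. Take $\ell(s,t)=s+t$ and $q(s,t)=s^2+2\rho st+t^2$ with $|\rho|\le1$. We obtain the information metrics
\[
g^\rho_\mu(v)=\sup_{f,h}\Big\{2\int(f+h)\,dv-\Var_\mu f-\Var_\mu h-2\rho\Cov_\mu(f,h)\Big\},
\]
where $f=f(x_1)$ and $h=h(x_2)$. They are finite, because for positive $\mu$ the quadratic part vanishes only on constant $f$ and $h$.

On $\{\pm1\}^2$ take $\mu=(1+rx_1x_2)/4$ with $|r|<1$, and $v=(x_1+x_2)/4$. Then
\[
g^\rho_\mu(v)=\frac2{1+\rho r},\qquad g^F_\mu(v)=\frac2{1+r}.
\]
So $g^{-1}$ is not bounded by a multiple of $g^F$. The information metric $\int_0^1g^\rho d\rho$ takes the value $2\log(1+r)/r$. A system with $\dim E<\infty$ gives a rational function of $\mu$, so this metric needs an infinite-dimensional $E$.
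\end{example}

\section{Mixed topology and affine statistics}\label{sec:aff}

\subsection{Finitely supported measures}
The first proposition applies to every class of statistics, with sample spaces of any cardinality. We write $\lambda_S$ for the uniform distribution on a finite set $S$.

\begin{proposition}\label{prop:relax}
Let $g$ assign to each finitely supported probability measure $\mu$ a non-negative quadratic form on $\Ss_0(\supp\mu)$, and let \eqref{eq:mon} hold for all random statistics. Then there are $E,q,\ell$ and a stable family $\Nn$ such that
\[
\gamma_\mu(v)=\inf_S\ \lim_{\eps\to0}\,g_{(1-\eps)\mu+\eps\lambda_S}(v)\le g_\mu(v),
\]
where $S$ runs over the finite subsets of the sample space that contain $\supp\mu$.
\end{proposition}

\begin{proof}
The non-empty finite subsets of the sample spaces, with the restrictions of statistics that map one subset into another, form a class of statistics. Theorem \ref{thm:main} and Lemma \ref{lem:dual} give $E,q,\ell$ and spaces $\Nn(S)$ representing $g$. Inclusions are statistics, so $\Nn(S)$ increases with $S$. The unions $\Nn(X)=\bigcup_{S\subset X}\Nn(S)$ form a stable family, and $\gamma_\mu(v)=\inf_S\gamma^S$, where
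\[
\gamma^S=\inf\{\|m\|^2_\mu:\ m\in v\otimes\ell+\Nn(S)\}\le g_\mu(v).
\]

Fix $S$ and put $\mu_\eps=(1-\eps)\mu+\eps\lambda_S$. Since $\mu_\eps\ge(1-\eps)\mu$, we have $g_{\mu_\eps}(v)\le\gamma^S/(1-\eps)$. Choose $m_\eps\in v\otimes\ell+\Nn(S)$ with $\|m_\eps\|^2_{\mu_\eps}=g_{\mu_\eps}(v)$. Then $q^*(m_\eps(x))\le2\gamma^S\mu_\eps(x)$ for $\eps\le1/2$.

Take a sequence $\eps\to0$ which realizes $\liminf g_{\mu_\eps}(v)$ and along which each $m_\eps(x)$ converges weakly in the Hilbert space $\{q^*<\infty\}$. The limit $m$ vanishes outside $\supp\mu$. It lies in $v\otimes\ell+\Nn(S)$, because $\Nn(S)$ is the annihilator of a space of $E$-valued functions. By weak lower semicontinuity, $\gamma^S\le\|m\|_\mu^2\le\liminf g_{\mu_\eps}(v)$. So $g_{\mu_\eps}(v)\to\gamma^S$.
\end{proof}

The next proof uses the finite-difference method familiar from the Darmois--Skitovich theorem \cite{KLR}. We work over $\Q$ to avoid discontinuous additive functions.

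\begin{lemma}\label{lem:poly}
The real polynomials of degree at most $k$ form a full filtration for the class of rational affine maps between the spaces $\Q^n$.
\end{lemma}

\begin{proof}
Only Definition \ref{def:fil}(2) needs proof. Let $S\subset\Q^n$ be finite, and let $w\in\Ss_0(\Q^m)$ annihilate the polynomials of degree less than $k$. We may take $p=\tau_1\cdots\tau_k$, with each $\tau_j$ a coordinate or $1$. We show that the family $(p(x)w)_{x\in S}$ lies in the span of the families $(\delta_{\kappa(x)})_{x\in S}$. By linear duality it suffices to consider functions $F_x:\Q^m\to\R$ with
\begin{equation}\label{eq:fe}
\sum_{x\in S}F_x(\kappa(x))=0\quad\text{for all rational affine }\kappa,
\end{equation}
and to prove that $w$ annihilates $\sum_xp(x)F_x$.

Fix $x_0\in S$. For each $x\in S\setminus\{x_0\}$ take any $h_x\in\Q^m$ and a rational affine map $U_x$ with $U_x(x)=0$ and $U_x(x_0)=h_x$. Apply to \eqref{eq:fe}, as a function of $\kappa$, the difference operators with increments $U_x$. The one with increment $U_x$ kills the term with index $x$. We conclude that all differences of $F_{x_0}$ of order $|S|-1$ vanish. By Newton's interpolation formula, $F_{x_0}$ is a polynomial on each lattice $(j!)^{-1}\Z^m$. These polynomials agree on $\Z^m$, so $F_{x_0}$ is a polynomial on $\Q^m$.

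Thus \eqref{eq:fe} is a polynomial identity and holds for real affine $\kappa$. Substitute $\kappa(x)=y+\sum_{j=1}^kt_j\tau_j(x)h_j$ and apply $\partial_{t_1}\cdots\partial_{t_k}$ at $t=0$. This gives
\[
\partial_{h_1}\cdots\partial_{h_k}\sum_xp(x)F_x(y)=0
\]
for all $y,h_1,\dots,h_k$. So $\sum_xp(x)F_x$ has degree less than $k$, as required.
\end{proof}

\subsection{The limiting procedure}
We identify $(\mu,s\mu)$ with the pair $(\mu,s)$. The \emph{mixed topology} \cite[Section 4]{Le} is generated by the sets
\[
\{(\mu,s):\ \mu\in U,\ \|s-f\|_{L^2(\mu)}<\eps\},
\]
where $U$ is weakly open and $f$ lies in the space $C_b$ of bounded continuous functions. Thus $(\mu_j,s_j)\to(\mu,s)$ if and only if $\mu_j\to\mu$ weakly and
\begin{equation}\label{eq:conv}
\limsup_j\|s_j-f\|_{L^2(\mu_j)}\le\|s-f\|_{L^2(\mu)}\qquad(f\in C_b).
\end{equation}
If $\mu_j\to\mu$ weakly and $s\in C_b$, then \eqref{eq:conv} follows from $\|s_j-s\|_{L^2(\mu_j)}\to0$.

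We also need one estimate. Let $v=s\mu$ with $s$ bounded, and let $\mu'\ge(1-\eps)\mu$ be a probability measure, where $\eps<1$. Then
\begin{equation}\label{eq:chi}
\Big\|\frac{dv}{d\mu'}-s\Big\|^2_{L^2(\mu')}\le\|s\|_\infty^2\Big(\int\frac{d\mu}{d\mu'}\,d\mu-1\Big)\le\|s\|_\infty^2\,\frac{\eps}{1-\eps}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:aff}]
\emph{Step 1: the mixtures have the stated properties.} Monotonicity of $g^{(k)}$ follows as in Proposition \ref{prop:god}. The same argument applies to $g^F$, which is the supremum \eqref{eq:gk} taken over $C_b$.

Let $(\mu_j,s_j)\to(\mu,s)$ in the mixed topology. Approximating $s$ in $L^2(\mu)$ by $f\in C_b$ and using \eqref{eq:conv}, we get $\|s_j\|_{L^2(\mu_j)}\to\|s\|_{L^2(\mu)}$. So $g^F$ is continuous in the mixed topology. Suppose that the moments converge too. Then $\int pf\,d\mu_j\to\int pf\,d\mu$ for every polynomial $p$ and every $f\in C_b$, by uniform integrability. By \eqref{eq:conv} and the Cauchy--Schwarz inequality, $\int ps_j\,d\mu_j\to\int ps\,d\mu$.

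If $\mu$ is absolutely continuous, the Gram matrix $G$ of the monomials of degree at most $k$ is invertible. Then $g^{(k)}_\mu(s\mu)=b^TG^{-1}b$ with $b_\alpha=\int x^\alpha s\,d\mu$, and the same formula holds for $\mu_j$ when $j$ is large. So $g^{(k)}$ is moment continuous at $\mu$. Since $g^{(k)}\le g^F$, dominated convergence gives the same for \eqref{eq:mix}. The coefficients are unique by \eqref{eq:coef}, applied to the Hermite polynomials and a Gaussian measure.

\emph{Step 2: proof of (1).} Restrict $g$ to finitely supported measures on the spaces $\Q^n$, and let $\gamma$ be given by Proposition \ref{prop:relax}. It is finite. By Lemmas \ref{lem:poly} and \ref{lem:fil}, $\gamma$ agrees on these measures with a mixture $\tilde g$ of the form \eqref{eq:mix}.

Let $\mu\in\Pp^\infty(\R^n)$ be absolutely continuous, and let $v=s\mu$ with $s\in C_b$ of mean zero. Let $\mu_j$ be the image of $\mu$ under the map which sends $x$ to $0$ if $|x|>j$, and otherwise rounds each coordinate towards zero to $j^{-1}\Z$. By dominated convergence, $\mu_j\to\mu$ weakly and with all moments. Put $v_j=(s-\int s\,d\mu_j)\mu_j$.

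By Proposition \ref{prop:relax} we can choose finite sets $S_j\subset\Q^n$, and then $\eps_j\in(0,1)$, such that $\mu_j'=(1-\eps_j)\mu_j+\eps_j\lambda_{S_j}$ satisfies
\[
|g_{\mu_j'}(v_j)-\tilde g_{\mu_j}(v_j)|\le\frac1j,\qquad\eps_j\int(1+|x|)^j\,d\lambda_{S_j}\le\frac1j .
\]
Both $(\mu_j,v_j)$ and $(\mu_j',v_j)$ converge to $(\mu,v)$ in the mixed topology, the second by \eqref{eq:chi}. In both cases all moments converge. Hence
\[
g_\mu(v)=\lim_jg_{\mu_j'}(v_j)=\lim_j\tilde g_{\mu_j}(v_j)=\tilde g_\mu(v).
\]
Moment continuity with $\mu_j=\mu$ shows that both forms are continuous in $s\in L^2(\mu)$. So they agree on all tangent vectors.

\emph{Step 3: proof of (2).} By (1), $g$ equals a mixture \eqref{eq:mix} at absolutely continuous measures. On $\R$ take
\[
\mu=N(0,1),\qquad v=(\sin x)\,\mu,\qquad\mu_j=\Big(1-\frac1j\Big)\mu+\frac1j\,N(0,j^2),\quad j\ge2.
\]
By \eqref{eq:chi}, $(\mu_j,v)\to(\mu,v)$ in the mixed topology. For $p=\sum_{i\le k}p_ix^i$ we have, with a constant $C_k$ independent of $j$ and $p$,
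\[
\int p^2d\mu_j\ge\frac1j\int p(jx)^2d\mu(x)\ge\frac j{C_k}\sum_{i\ge1}p_i^2,\qquad\Big(\int p\,dv\Big)^2\le C_k\sum_{i\ge1}p_i^2 .
\]
So $g^{(k)}_{\mu_j}(v)\to0$ for each $k$, and continuity gives $g_\mu(v)=c_\infty g^F_\mu(v)$. Since $g_\mu^{(k)}(v)\ge g^{(1)}_\mu(v)>0$, all $c_k$ with finite $k$ vanish.

Thus $g=c_\infty g^F$ at absolutely continuous measures. For an arbitrary $\mu\in\Pp^\infty(\R^n)$ and $s\in C_b$ of mean zero, convolve $\mu$ with Gaussians of small variance, recentre $s$, and pass to the limit. Finally use the density of $C_b$ in $L^2(\mu)$.
\end{proof}

\section{Appendix: The hypotheses of the classification}

\begin{remark}
Randomization cannot be dropped from Definition \ref{def:info}. A deterministic map never decreases $\sum_x\mu(x)^2$. Hence $(2-\sum_x\mu(x)^2)\,g^F_\mu$ is monotone under all deterministic statistics between finite sets, although it is not a constant multiple of $g^F$.
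\end{remark}

\begin{remark}
Nor can one drop the possibility of using the same data twice. On the cubes $\{0,1\}^n$ admit only the maps whose components are constants or pairwise distinct coordinates. Let $h$ be concave and non-negative on $[0,1]$, and positive in the interior. Put $p_i=\int x_i\,d\mu$, $\dot p_i=\int x_i\,dv$ and
\[
g_\mu(v)=\sum_i\frac{\dot p_i^{\,2}}{h(p_i)}.
\]
For a random map of this kind let $t_{ji}$ be the probability that output $j$ is input $i$, so that $\sum_jt_{ji}\le1$. The output satisfies $\dot p_j'=\sum_it_{ji}\dot p_i$ and $h(p_j')\ge\sum_it_{ji}h(p_i)$. By the Cauchy--Schwarz inequality $g$ is monotone. For $h(p)=\min(p,1-p)$ it is not differentiable, so Corollary \ref{cor:an} and Theorem \ref{thm:main} fail for this family of maps.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AN} S. Amari and H. Nagaoka, \emph{Methods of Information Geometry}, Transl. Math. Monogr. 191, Amer. Math. Soc., 2000.

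\bibitem{AJLS} N. Ay, J. Jost, H. V. L\^e and L. Schwachh\"ofer, Information geometry and sufficient statistics, \emph{Probab. Theory Related Fields} 162 (2015), 327--364.

\bibitem{BBM} M. Bauer, M. Bruveris and P. W. Michor, Uniqueness of the Fisher--Rao metric on the space of smooth densities, \emph{Bull. London Math. Soc.} 48 (2016), 499--506.

\bibitem{Campbell} L. L. Campbell, An extended \v Cencov characterization of the information metric, \emph{Proc. Amer. Math. Soc.} 98 (1986), 135--141.

\bibitem{Chentsov} N. N. Chentsov, \emph{Statistical Decision Rules and Optimal Inference}, Nauka, 1972; English translation, Amer. Math. Soc., 1982.

\bibitem{Dowty} J. G. Dowty, Chentsov's theorem for exponential families, \emph{Inf. Geom.} 1 (2018), 117--135.

\bibitem{Godambe} V. P. Godambe, An optimum property of regular maximum likelihood estimation, \emph{Ann. Math. Statist.} 31 (1960), 1208--1211.

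\bibitem{HA} T. S. Han and S. Amari, Statistical inference under multiterminal data compression, \emph{IEEE Trans. Inform. Theory} 44 (1998), 2300--2324.

\bibitem{Hansen} L. P. Hansen, Large sample properties of generalized method of moments estimators, \emph{Econometrica} 50 (1982), 1029--1054.

\bibitem{Hopkins} S. B. Hopkins, \emph{Statistical Inference and the Sum of Squares Method}, Ph.D. thesis, Cornell University, 2018.

\bibitem{Jacobson} N. Jacobson, Structure theory of simple rings without finiteness assumptions, \emph{Trans. Amer. Math. Soc.} 57 (1945), 228--245.

\bibitem{Kagan} A. M. Kagan, Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments, \emph{Problems Inform. Transmission} 12 (1976), 98--115.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao, \emph{Characterization Problems in Mathematical Statistics}, Wiley, 1973.

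\bibitem{Koranyi} A. Kor\'anyi, On a theorem of L\"owner and its connections with resolvents of selfadjoint transformations, \emph{Acta Sci. Math. (Szeged)} 17 (1956), 63--70.

\bibitem{Kunisky} D. Kunisky, Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing, arXiv:2403.07862.

\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, arXiv:1907.11636.

\bibitem{Labouriau} R. Labouriau, Weak information geometry: Riemannian structures from distributional inference functions and Stein discrepancies, arXiv:2607.11246.

\bibitem{Le} H. V. L\^e, The uniqueness of the Fisher metric as information metric, \emph{Ann. Inst. Statist. Math.} 69 (2017), 879--896; arXiv:1306.1465.

\bibitem{Lebanon} G. Lebanon, Axiomatic geometry of conditional models, \emph{IEEE Trans. Inform. Theory} 51 (2005), 1283--1294.

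\bibitem{Matsumoto} K. Matsumoto, On the monotone metric of classical channel and distribution spaces: asymptotic theory, arXiv:1001.3547.

\bibitem{MRA} G. Mont\'ufar, J. Rauh and N. Ay, On the Fisher metric of conditional probability polytopes, \emph{Entropy} 16 (2014), 3207--3233.

\bibitem{Nagaoka} H. Nagaoka, The Fisher metric as a metric on the cotangent bundle, arXiv:2310.13237.

\bibitem{Petz} D. Petz, Monotone metrics on matrix spaces, \emph{Linear Algebra Appl.} 244 (1996), 81--96.

\end{thebibliography}

\end{document}
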